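# Regularized Block Kaczmarz without Preprocessing and without Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Kaczmarz methods with uniform sampling can be run on least-squares problems that are too large to read even once. Goldshlager, Hu and Lin proved that the regularized method ReBlocK converges after tail averaging, but only to a *weighted* least-squares solution and at a rate they left unquantified. We show that one additional vector, the running sum of the block gradients, removes the bias. For every matrix, right-hand side, block size and regularization parameter, the averaged iterates then converge to the ordinary least-squares solution. When the block size exceeds the ridge coherence of the matrix by a logarithmic factor, the initial error decays at an accelerated rate that exploits spectral decay. In this regime the variance term contains no condition number, and for block sizes up to the rank it is optimal, up to a constant, among all methods that sample rows uniformly. The analysis also determines the rate of ReBlocK itself in this regime and sharpens the bounds on its bias and variance.

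## 1. Introduction

We study the least-squares problem

$$
\min_{x\in\mathbb R^n}\|Ax-b\|^2,\qquad 0\ne A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,
$$

whose minimal-norm solution is $x^*=A^+b$. We use the access model of Goldshlager, Hu and Lin [1]. In each iteration the solver receives $k$ uniformly sampled rows. It has $O(nk+k^2)$ memory and cannot make a preliminary pass over the data. This excludes Hadamard transforms, precomputed sampling probabilities, full gradients and dual vectors of length $m$.

### 1.1. Notation

The rows of $A$ are $a_i^\top$, and a subscript $S$ selects the rows indexed by $S$. Blocks $S$ are drawn independently from the uniform distribution $\rho$ on the $k$-element subsets of $\{1,\dots,m\}$. We write $\|x\|_Y^2=x^\top Yx$ for $Y\succeq0$, and

$$
r=b-Ax^*,\quad \sigma^2=\frac{\|r\|^2}{m},\quad H=\frac{A^\top A}{m},\quad H_S=\frac{A_S^\top A_S}{k},\quad g_S(x)=\frac{A_S^\top(b_S-A_Sx)}{k}.
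$$

We call $g_S$ the block gradient, although it points downhill. Let $\mu$ be the smallest nonzero eigenvalue of $H$. For a regularization parameter $\lambda>0$, set

$$
R=\max_i\|a_i\|,\qquad \chi=1+R^2/\lambda .
$$

The *ridge coherence* at level $\tau\ge0$ is

$$
\nu(\tau)=\max_i\,a_i^\top(H+\tau I)^+a_i .
$$

Thus $\nu_0=\nu(0)$ is $m$ times the largest leverage score, and $\nu_0\ge\operatorname{rank}(A)$. Initial guesses always lie in $\operatorname{range}(A^\top)$.

### 1.2. Regularized Block Kaczmarz

The ReBlocK iteration of [1] is

$$
x_{t+1}=x_t+A_{S_t}^\top(A_{S_t}A_{S_t}^\top+\lambda kI)^{-1}(b_{S_t}-A_{S_t}x_t).
$$

Its behavior is described by

$$
\overline W=\mathbb E\big[I_S^\top(A_SA_S^\top+\lambda kI)^{-1}I_S\big],\qquad \overline P=A^\top\overline WA,
$$

where $I_S$ consists of rows of the $m\times m$ identity. Let $\alpha$ be the smallest nonzero eigenvalue of $\overline P$. Let $x^{(\rho)}$ be the minimal-norm minimizer of $\|Ax-b\|_{\overline W}$, and put

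$$
r^{(\rho)}=b-Ax^{(\rho)},\qquad V=\mathbb E\|A_S^\top(A_SA_S^\top+\lambda kI)^{-1}r_S^{(\rho)}\|^2 .
$$

The main result of [1], Theorem 5.1, says that the average $\overline x_T$ of $x_{T_b+1},\dots,x_T$ satisfies

$$
\mathbb E\|\overline x_T-x^{(\rho)}\|^2\le 2(1-\alpha)^{T_b+1}\|x_0-x^{(\rho)}\|^2+\frac{4V}{\alpha^2(T-T_b)},\tag{1.1}
$$

where

$$
V\le\frac{\chi\sigma^2}{4\lambda},\qquad \|x^{(\rho)}-x^*\|\le\sqrt{\chi-1}\,\|A^+\|\,\|r\|.\tag{1.2}
$$

The limit in (1.1) is not $x^*$, and the theorem gives no estimate of $\alpha$. Moreover, ReBlocK gains over minibatch stochastic gradient descent (mSGD) when $\lambda$ is small, which is when $\chi$ is large. The central question of [1], whether a block Kaczmarz method can solve inconsistent systems without preprocessing, therefore remains open in its exact form.

> **Question 1.1.** Is there a block Kaczmarz method that uses only uniform samples, converges to $x^*$ for every $A$ and $b$, and retains the speedup that comes from spectral decay?

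### 1.3. Contributions

We answer this question affirmatively. Our method, ReBlocK with integral feedback (ReBlocK-I), shifts the iterate by a multiple of the sum of past block gradients before each ReBlocK step. It uses one block per iteration and $O(nk)$ extra operations.

1. **The bias is removed for all inputs.** The averaged iterates converge to $x^*$ in mean square at the rate $O(1/T)$, for every $A,b,k,\lambda$. This holds with a gain schedule that does not depend on the data (Theorem 4.1).

2. **The convergence is accelerated.** Suppose that $k\ge180\,\nu(\lambda)\log(3n\chi)$. Then the time scale $1/\alpha$ in (1.1) is replaced by $O(\sqrt{(1+\nu_0/k)/\alpha})$, which is always $O(1/\alpha)$ and can be much smaller (Corollary 4.3). Acceleration in the inconsistent case was left as future work in [1].

3. **The variance term is optimal.** Under the same condition, averaging over $N$ rows gives a relative excess loss of $O((k+\nu_0)/N)$. For $k\le\nu_0$ this matches a lower bound for uniform sampling (Proposition 4.2).

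4. **The bounds for ReBlocK itself are sharpened.** Under the same condition we determine $\alpha$ to within two percent. We also replace $\sqrt{\chi-1}$ in (1.2) by $2\nu(\lambda)/k$, and $\chi/4$ by $4\nu(\lambda)/k$ (Theorem 3.1).

### 1.4. Related Works

The expected limit of ReBlocK was first identified by Chung, Chung, Slagel and Tenorio [2]. Exact convergence to $x^*$ was known for tail-averaged single-row Kaczmarz with row-norm sampling [3] and for regularized block steps with determinantal sampling [1, 4]. Under uniform sampling it was known for Gaussian data and for independent noise [1]. Kaczmarz++ [5] combines regularized blocks with acceleration, but it treats consistent systems and uses a Hadamard transform. The variance-reduced Kaczmarz method of Xie, Qi and Han [6] converges linearly to $x^*$, but stores $m$ residuals. Wang and Zhang [7] correct minibatch proximal steps using full gradients. Proximal steps of decreasing size also remove the bias [8], at the price of the geometric initial phase.

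Accelerated SGD with optimal variance is due to Jain, Kakade, Kidambi, Netrapalli and Sidford [9] and to Varre and Flammarion [10], building on [11]. Theorem 4.1(a) has the same form as Theorem 1 of [10]. We take from these works the idea of scaling down the momentum step by a statistical condition number, here $\nu_0$. Their rates involve the row norms, and hence the leading singular values. Another way to remove that dependence is to store a low-rank preconditioner, as in [12]. We do not claim a lower row count than such schemes can achieve. Our result concerns the Kaczmarz iteration, which builds no preconditioner and carries only vectors from one block to the next.

Several other ingredients are classical. Integral feedback is the standard way to eliminate a steady-state error in control theory. Multiplying a gradient sum by a decreasing gain comes from dual averaging [13], and identity (2.1) below is in the spirit of Polyak and Juditsky [14]. Ridge coherence is used as in random-design ridge regression [15].

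## 2. Overview of the Analysis

> **Algorithm 2.1 (ReBlocK-I).** The inputs are $k$, $\lambda$, $x_0$, $T$ and nonincreasing gains $\gamma_t>0$. For $t=0,\dots,T-1$:
>
> 1. *Sample* $S_t\sim\rho$.
> 2. *Accumulate* $s_t=s_{t-1}+g_{S_t}(x_t)$ if $t\ge1$, with $s_0=0$.
> 3. *Update* $y_t=x_t+\gamma_ts_t$ and
> $$x_{t+1}=y_t+A_{S_t}^\top(A_{S_t}A_{S_t}^\top+\lambda kI)^{-1}(b_{S_t}-A_{S_t}y_t).$$
>
> Return $\overline x_T=\frac1T\sum_{t=1}^Tx_t$.

Zero gains would give ReBlocK. Write $d_t=x_t-x^*$ and $\eta_t=g_{S_t}(x_t)+Hd_t$. The $\eta_t$ are martingale differences, because $S_t$ is independent of $x_t$. Drawing one more block to define $s_T$, we have

$$
T\,H(\overline x_T-x^*)=\sum_{t=1}^T\eta_t-s_T.\tag{2.1}
$$

The matrix $\overline W$ does not appear here. To prove convergence to $x^*$, we only need to bound the noise and show that $s_T$ grows slowly.

For this we use the energy $\|d_t\|^2+\gamma_t\|s_t\|_{H^+}^2$. The feedback adds $2\gamma_ts_t^\top d_{t+1}$ to the first term, and the next accumulation subtracts the same amount from the second term in expectation. The first of these identities holds for every realization of the block. The dependence between the block gradient and the block inverse, which causes the bias of ReBlocK, therefore does not affect the cancellation.

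The main step is to control the energy injected by each new gradient. It depends on the error over *all* rows, whereas a Kaczmarz step dissipates energy only through the sampled rows and the length of the step. Lemma C.2 compares the two at the following level of regularization.

**Definition 2.2.** A number $\tau\ge\lambda$ is *admissible* if

$$
k\ge180\,\nu(\tau)\log(3n\chi).
$$

We then write $\theta=\nu(\tau)/k$, so that $\theta\le1/197$.

Admissible values always exist, since $\nu(\tau)\le R^2/\tau$. The definition thus places no restriction on $A,b,k,\lambda$. Our bounds are strongest when $\lambda$ itself is admissible.

## 3. ReBlocK without Feedback

We first record what the analysis gives for the original method.

**Theorem 3.1.** *Let $\tau$ be admissible and let $\kappa=\tau/((1-3\theta)\lambda)$. Then*

$$
\frac{\mu}{\mu+\kappa\lambda}\le\alpha\le\frac{\mu}{\mu+\lambda},\qquad
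\|A(x^{(\rho)}-x^*)\|\le\frac{\kappa-1}{2\sqrt\kappa}\|r\|,\qquad
V\le\min\{1,\kappa-1\}\frac{\sigma^2}{\lambda}.
$$

*In particular, if $\tau=\lambda$ is admissible, then*

$$
\alpha\ge\frac{0.98\,\mu}{\mu+\lambda},\qquad \|x^{(\rho)}-x^*\|\le2\theta\|A^+\|\|r\|,\qquad V\le\frac{4\theta\sigma^2}{\lambda}.
$$

The proof is in Appendix B. The remaining bias is small, but further iterations do not reduce it. One might try to remove it within the framework of [1] by replacing $(A_SA_S^\top+\lambda kI)^{-1}$ with another symmetric "mass matrix" $M(A_S)$ that depends only on the block. This fails even for one column.

**Example 3.2 (No-go for mass matrices).** Let $n=1$, consider columns with nonzero entries, and list each block in index order. Suppose that the expected update vanishes at $x^*$ for every such problem.

For $m=k$, the vector $M(a)a$ must be orthogonal to every $r\perp a$. Hence $M(a)a=c(a)a$ for a scalar $c(a)$. For $m=k+1$, let $c_j$ be the value of $c$ on the block that omits row $j$. The expected update at $x^*$ is proportional to

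$$
\sum_jc_j\sum_{i\ne j}a_ir_i=-\sum_jc_ja_jr_j .
$$

This vanishes for all $r\perp a$ only if the $c_j$ are equal. In particular $c(a_1,\dots,a_k)=c(a_2,\dots,a_{k+1})$, and $k$ such shifts connect any two blocks. So $c$ is constant, and on these problems the method is mSGD with a fixed step size.

## 4. Exact Convergence through Feedback

Our main result is stated in terms of the excess loss $\|A(x-x^*)\|^2=\|Ax-b\|^2-\|r\|^2$. Dividing by $m\mu$ gives bounds on $\|x-x^*\|^2$.

**Theorem 4.1.** *Let $A,b,k,\lambda$ be arbitrary, let $\tau$ be admissible, and set*

$$
\gamma_*=\frac{1}{40\,\tau\,(1+\nu_0/k)}.
$$

**(a) Constant gain.** *If $\gamma_t=\gamma\le\gamma_*$, then for all $T\ge1$,*

$$
\mathbb E\|A(\overline x_T-x^*)\|^2\le\frac{2m\|x_0-x^*\|^2}{\gamma T^2}+\frac{3\|r\|^2}{\gamma\lambda T}.
$$

**(b) Burn-in with restarts.** *Let $\gamma_t=\gamma\le\gamma_*$, and let $L\ge\sqrt{8/(\gamma\mu)}$ be an integer that divides $T_b$. Run Algorithm 2.1 for $T_b/L$ rounds of length $L$ and one round of length $T-T_b\ge L$, starting each round from the previous output. The final output satisfies*

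$$
\mathbb E\|A(\overline x_T-x^*)\|^2\le4^{-T_b/L}\|A(x_0-x^*)\|^2+\frac{4\|r\|^2}{\gamma\lambda(T-T_b)}.
$$

**(c) Data-independent gains.** *If $\gamma_t=\lambda^{-1}(t+1)^{-1/3}$, then*

$$
\limsup_{T\to\infty}\;kT\,\mathbb E\|A(\overline x_T-x^*)\|^2\le\frac{19\tau}{\lambda}\,\nu_0\|r\|^2 .
$$

*If $\tau=\lambda$ is admissible, the factor $19\tau/\lambda$ can be replaced by $1+1000\,\theta$.*

The proof is in Appendix C. To compare with (1.1), take $\tau=\lambda$ admissible and $\gamma=\gamma_*$. Part (b) becomes

$$
\mathbb E\|A(\overline x_T-x^*)\|^2\le4^{-T_b/L}\|A(x_0-x^*)\|^2+\frac{160\,(k+\nu_0)}{k(T-T_b)}\|r\|^2 .\tag{4.1}
$$

Theorem 3.1 gives $1+\lambda/\mu\le1/\alpha$, so we may take

$$
L=\Big\lceil18\sqrt{(1+\nu_0/k)/\alpha}\,\Big\rceil .
$$

Also $\nu_0\le(1+\lambda/\mu)\nu(\lambda)\le k\theta/\alpha$, so $L=O(1/\alpha)$. The same inequalities show that, in the Euclidean norm, the last term of (4.1) is at most $162\sigma^2/(\lambda\alpha^2(T-T_b))$. Even this weakened form is the variance term of (1.1)–(1.2) with $\chi$ replaced by an absolute constant.

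The dependence on $\nu_0$ cannot be avoided. The next result adapts the lower bound of [3, Appendix B] to uniform sampling.

**Proposition 4.2.** *Fix integers $\nu\ge n$ and $p>N\ge1$. There are a matrix $A$ with $m=p\nu$ rows and $\nu_0=\nu$, and a random $b$ with $\mathbb E\|r\|^2=n(p-1)$ and $\mathbb E\|Ax^*\|^2=n(p+1)$, for which the following holds. If $\widehat x$ is computed from $A$ and from $N$ entries of $b$ whose positions are uniformly distributed and independent of $b$, then*

$$
\mathbb E\|A(\widehat x-x^*)\|^2\ge\Big(1-\frac Np\Big)^2\frac{\nu}{N+\nu}\,\mathbb E\|r\|^2 .
$$

For very tall matrices and $N\gg\nu_0$, the relative excess loss is therefore at least about $\nu_0/N$. Bound (4.1) attains this order when $k\le\nu_0$, and the constant in Theorem 4.1(c) tends to one as $\theta\to0$ with $\tau=\lambda$. This proposition and the two corollaries below are proved in Appendix D.

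### 4.1. Spectral Decay

For $A$ of full column rank, write $\kappa_\ell^2(A)=\sum_{j>\ell}\sigma_j^2(A)/\sigma_n^2(A)$, as in [1].

**Corollary 4.3.** *Suppose that $A$ has rank $n$ and that its $m\times n$ matrix of left singular vectors satisfies $mU_{ij}^2\le c$. Fix $1\le\ell<n$, let*

$$
\lambda=\frac1{m\ell}\sum_{j>\ell}\sigma_j^2(A),\qquad k=\lceil360\,c\,\ell\log(3n\chi)\rceil ,
$$

*and assume $k\le n$. For $\delta,\varepsilon\in(0,1)$, restarted ReBlocK-I reaches expected excess loss at most $\delta\|A(x_0-x^*)\|^2+\varepsilon\|r\|^2$ after reading*

$$
O\Big(c\,\kappa_\ell(A)\sqrt{n\log(3n\chi)}\,\log\frac2\delta+\frac{cn}{\varepsilon}\Big)
$$

*rows.*

The guarantee in [1] for determinantal sampling scales as $\kappa_\ell^2(A)$ rows. The smaller scale $\sqrt n\,\kappa_\ell(A)$ is the one that Kaczmarz++ attains for square consistent systems after preprocessing [5].

For example, let $c=O(1)$ and $\sigma_j^2(A)\propto j^{-\beta}$ with $\beta>1$. Up to logarithms, the guarantees for reducing the initial error by a constant factor are as follows.

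| Method | Limit | Rows read |
|---|---|---|
| mSGD | $x^*$ | $n^{\beta}$ |
| Accelerated SGD [9] | $x^*$ | $n^{(\beta+1)/2}$ |
| ReBlocK (Theorem 3.1) | $x^{(\rho)}$ | $n\,(n/k)^{\beta-1}$ |
| ReBlocK-I | $x^*$ | $n\,(n/k)^{(\beta-1)/2}$ |

### 4.2. Implementation Details

For $k\le n$, the dominant cost per iteration is the $O(nk^2)$ work of forming and factoring $A_SA_S^\top+\lambda kI$, as in ReBlocK. This matrix does not depend on the gain, so each additional gain can be tried for $O(nk)$ operations. The finite-time guarantee therefore does not require knowledge of $\gamma_*$.

Run the scheme of Theorem 4.1(b) on common blocks with the gains $2^{-j}/\lambda$, for $0\le j<q=1+\lceil\log_2T\rceil$. Then draw $kT$ further independent uniform rows, and let $\widehat x$ minimize the loss on these rows over the span of the $q$ outputs. The normal equations of this small problem can be accumulated one row at a time.

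**Corollary 4.4.** *If $L\ge4/\sqrt{\gamma_*\mu}$ and $T\ge1/(\gamma_*\lambda)$, there is an event $\mathcal E$ of probability at least $1-qe^{-kT/(8\nu_0)}$ such that*

$$
\mathbb E\big[\|A(\widehat x-x^*)\|^2\mathbf 1_{\mathcal E}\big]\le2\cdot4^{-T_b/L}\|A(x_0-x^*)\|^2+\frac{9\|r\|^2}{\gamma_*\lambda(T-T_b)}.
$$

## 5. Conclusions

Uniform sampling does not force a block Kaczmarz method to solve a reweighted problem. Feeding back the accumulated gradient restores the ordinary least-squares solution for all inputs. For admissible $\lambda$ it also accelerates the iteration and gives a variance term of optimal order. For smaller $\lambda$ our variance bound loses the factor $\tau/\lambda$, and we do not know whether this loss is necessary. We have not optimized the constants or tested the method numerically. Natural gradient computations, which motivated [1], would be a suitable first test.

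## Appendix A. Helpful Lemmas

All iterates and gradient sums lie in $\operatorname{range}(A^\top)$. We restrict to that subspace, so that $H$ is invertible and has dimension at most $n$. Fix an admissible $\tau$ and write

$$
G=H+\tau I,\qquad G_S=H_S+\tau I,\qquad \xi_S(w)=\tfrac1kA_S^\top w_S-\tfrac1mA^\top w .
$$

We use the following form of the matrix Chernoff bound. Consider a finite family of positive semidefinite $d\times d$ matrices with norms at most $B$ and average $I$. Let $Y$ be the sum of $j$ members sampled uniformly, without replacement [16, Theorem 2.2] or with replacement [17, Theorem 1.1]. Then for $0\le u<1$,

$$
\Pr\{\lambda_{\min}(Y)\le(1-u)j\}\le d\,e^{-u^2j/(2B)}.\tag{A.1}
$$

**Lemma A.1 (Gradient noise).** *For $w\in\mathbb R^m$ and $\tau'\ge0$, we have $\mathbb E\,\xi_S(w)=0$ and*

$$
\mathbb E\|\xi_S(w)\|^2_{(H+\tau'I)^{-1}}\le\frac{\nu(\tau')}{k}\cdot\frac{\|w\|^2}{m}.
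$$

*Proof.* The vector $\xi_S(w)$ is a centered sample mean of the vectors $w_ia_i$. Its variance is at most the variance under sampling with replacement, which is at most $\frac1{km}\sum_iw_i^2\|a_i\|^2_{(H+\tau'I)^{-1}}$. ∎

**Lemma A.2 (Bad blocks).** *Let $\mathcal B$ be the event that $G_S\succeq G/2$ fails. It is empty if $\tau\ge\|H\|$. In all cases, for $w\in\mathbb R^m$,*

$$
\Pr(\mathcal B)\le\frac{\theta}{\chi^3},\qquad
\mathbb E\Big[\frac{\|w_S\|^2}{k}\mathbf 1_{\mathcal B}\Big]\le\frac{\theta}{\chi^3}\cdot\frac{\|w\|^2}{m}.
$$

*Proof.* If $\tau\ge\|H\|$, then $G_S\succeq\tau I\succeq G/2$. Otherwise $\nu(\tau)\ge\operatorname{tr}(HG^{-1})>1/2$, and admissibility gives $k>90$. The matrices

$$
X_j=G^{-1/2}(a_ja_j^\top+\tau I)G^{-1/2}
$$

have average $I$ and norms at most $\nu(\tau)+1\le3\nu(\tau)$. On $\mathcal B$ we have $\lambda_{\min}(\sum_{j\in S}X_j)<k/2$.

Fix $i$ and draw a uniform $(k-1)$-subset $S'$. Add $i$ if it is absent, and add a uniformly chosen new index otherwise. By symmetry, the resulting set has the law of $S$ conditioned on $i\in S$. Since $X_j\succeq0$, it suffices to apply (A.1) to $S'$ with $u=(k-2)/(2k-2)$. As $u^2(k-1)\ge k/5$, we obtain

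$$
\Pr(\mathcal B\mid i\in S)\le ne^{-1/(30\theta)}.
$$

Admissibility gives $e^{-1/(60\theta)}\le(3n\chi)^{-3}$, and the inequality $e^{-y}\le1/(ey)$ gives $e^{-1/(60\theta)}\le23\theta$. Multiplying these, $\Pr(\mathcal B\mid i\in S)\le\theta/\chi^3$.

The expectation in the lemma equals $\frac1m\sum_iw_i^2\Pr(\mathcal B\mid i\in S)$, which proves the second bound. The first is the case $w=(1,\dots,1)$. ∎

**Lemma A.3 (The weight matrix).** *With $\kappa\lambda=\tau/(1-3\theta)$,*

$$
(AA^\top+m\kappa\lambda I)^{-1}\preceq\overline W\preceq(AA^\top+m\lambda I)^{-1}.
$$

*Consequently,*

$$
(1-3\theta)HG^{-1}\preceq H(H+\kappa\lambda I)^{-1}\preceq\overline P\preceq H(H+\lambda I)^{-1}.\tag{A.2}
$$

*Proof.* For $v\in\mathbb R^m$ and $c>0$, define

$$
\phi_S(u)=\tfrac1k\|v_S-A_Su\|^2+c\|u\|^2,\qquad \phi(u)=\mathbb E\,\phi_S(u).
$$

Their minima are $c\,v_S^\top(A_SA_S^\top+ckI)^{-1}v_S$ and $c\,v^\top(AA^\top+cmI)^{-1}v$. For $c=\lambda$, the inequality $\mathbb E\min\phi_S\le\min\phi$ is the upper bound.

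For the lower bound take $c=\tau$. Since $\tau\ge\lambda$, we have $\tau v^\top\overline Wv\ge\mathbb E\min\phi_S$. Let $u_*$ minimize $\phi$, and put $K=AA^\top+m\tau I$ and $w=v-Au_*=m\tau K^{-1}v$. Then $\tau u_*=A^\top w/m$, and completing the square gives

$$
\min\phi_S=\phi_S(u_*)-\|\xi_S(w)\|^2_{G_S^{-1}}.
$$

Outside $\mathcal B$, the subtracted term is at most $2\|\xi_S(w)\|_{G^{-1}}^2$. By Lemma A.1 this contributes at most $2\theta\|w\|^2/m$ in expectation.

On $\mathcal B$, the subtracted term is at most $\phi_S(u_*)$, because $\min\phi_S\ge0$. Since $\tau\|u_*\|^2\le(R^2/\lambda)\|w\|^2/m$, Lemma A.2 bounds this contribution by $\theta\|w\|^2/m$. Therefore

$$
\overline W\succeq K^{-1}-3\theta m\tau K^{-2}.
$$

For an eigenvalue $x\ge m\tau$ of $K$,

$$
\Big(\frac1x-\frac{3\theta m\tau}{x^2}\Big)^{-1}=x+\frac{3\theta m\tau}{1-3\theta m\tau/x}\le x+\frac{3\theta m\tau}{1-3\theta}=x-m\tau+m\kappa\lambda .
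$$

This proves the lower bound. Multiplying by $A^\top$ and $A$ gives the last two inequalities in (A.2). The first holds because the matrices commute and $H+\kappa\lambda I\preceq G/(1-3\theta)$. ∎

## Appendix B. Proof of the ReBlocK Bounds

*Proof of Theorem 3.1.* The bounds on $\alpha$ follow from (A.2).

For the bias we use two classical facts, which we verify along the way. One is Rao's observation that a generalized least-squares solution is unchanged when $AA^\top$ is added to the inverse weight matrix [18]. The other is the Kantorovich inequality.

By Lemma A.3, the matrix $C=\overline W^{-1}-AA^\top$ has its spectrum in $[c,\kappa c]$, where $c=m\lambda$. Let $v=\overline Wr^{(\rho)}$. If $v=0$, the system is consistent and the bias and $V$ vanish, so assume $v\ne0$. The normal equations read $A^\top v=0$. Hence

$$
r^{(\rho)}=Cv,\qquad v^\top Cv=v^\top r^{(\rho)}=v^\top r .
$$

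From $(C-cI)(\kappa cI-C)\succeq0$ we obtain

$$
2c\sqrt\kappa\,\|Cv\|\|v\|\le\|Cv\|^2+\kappa c^2\|v\|^2\le(1+\kappa)c\,v^\top Cv\le(1+\kappa)c\,\|v\|\|r\|.
$$

Thus $\|r^{(\rho)}\|\le\frac{1+\kappa}{2\sqrt\kappa}\|r\|$. The bias bound follows from $\|A(x^{(\rho)}-x^*)\|^2=\|r^{(\rho)}\|^2-\|r\|^2$.

For the variance, let $h_S$ minimize $\phi_S(u)=\frac1k\|r^{(\rho)}_S-A_Su\|^2+\lambda\|u\|^2$, so that $V=\mathbb E\|h_S\|^2$. By the definition of $\phi_S$ and its strong convexity,

$$
\lambda\|h_S\|^2\le\min\{\phi_S(h_S),\ \phi_S(0)-\phi_S(h_S)\}.
$$

Put $f=\mathbb E\,\phi_S(h_S)=\lambda\|r^{(\rho)}\|_{\overline W}^2$. The optimality of $x^{(\rho)}$ and Lemma A.3 give $f\le\lambda\|r\|^2_{\overline W}\le\sigma^2$. Also

$$
f=\lambda\|r^{(\rho)}\|_{C^{-1}}^2\ge\frac{\|r^{(\rho)}\|^2}{\kappa m}=\frac{\mathbb E\,\phi_S(0)}{\kappa}.
$$

Hence $\lambda V\le\min\{1,\kappa-1\}f$, as required. The special case follows because $\tau=\lambda$ gives $\kappa-1\le4\theta$ and $1/\kappa\ge0.98$. ∎

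## Appendix C. Proof of the ReBlocK-I Convergence Theorem

Throughout this appendix the gains are deterministic, nonincreasing and at most $1/\lambda$. All three parts of Theorem 4.1 meet these conditions. Every expectation is finite, since there are finitely many blocks. Define

$$
D_t=\|d_{t+1}-d_t\|^2+\tfrac1\lambda\|d_{t+1}\|^2_{H_{S_t}},\qquad \Delta_t=\mathbb E D_t,
$$

$$
\Phi_t=\mathbb E\big[\|d_t\|^2+\gamma_t\|s_t\|_{H^{-1}}^2\big],\qquad
\Gamma_t=\mathbb E\|g_{S_{t+1}}(x_{t+1})\|^2_{H^{-1}}.
$$

The update of Algorithm 2.1 is $x_{t+1}=y_t+(H_{S_t}+\lambda I)^{-1}g_{S_t}(y_t)$. Equivalently,

$$
\lambda(d_{t+1}-d_t-\gamma_ts_t)=g_{S_t}(x_{t+1})=\xi_{S_t}(r)-H_{S_t}d_{t+1}.\tag{C.1}
$$

**Lemma C.1 (Energy balance).** *For all $t\ge0$,*

$$
\Phi_{t+1}\le\Phi_t-\Delta_t+\Xi_t+\gamma_t\Gamma_t,
$$

*where*

$$
\Xi_t=\tfrac1\lambda\,\mathbb E\big[2\xi_{S_t}(r)^\top d_{t+1}-\|d_{t+1}\|^2_{H_{S_t}}\big]\le\frac{\sigma^2}{\lambda}.
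$$

*Proof.* Taking the inner product of (C.1) with $2d_{t+1}/\lambda$ gives

$$
\|d_{t+1}\|^2=\|d_t\|^2-D_t+2\gamma_ts_t^\top d_{t+1}+\tfrac1\lambda\big(2\xi_{S_t}(r)^\top d_{t+1}-\|d_{t+1}\|_{H_{S_t}}^2\big).
$$

Given $S_0,\dots,S_t$, the increment $s_{t+1}-s_t$ has mean $-Hd_{t+1}$. Hence

$$
\mathbb E\|s_{t+1}\|^2_{H^{-1}}=\mathbb E\|s_t\|^2_{H^{-1}}-2\,\mathbb E[s_t^\top d_{t+1}]+\Gamma_t .
$$

Add $\gamma_t$ times this identity to the expectation of the first, and use $\gamma_{t+1}\le\gamma_t$. The bound on $\Xi_t$ follows from $2r_S^\top A_Sd-\|A_Sd\|^2\le\|r_S\|^2$. ∎

**Lemma C.2 (Dissipation controls the error).** *Let $z_t=\tau G^{-1}d_t$ and set $s_{-1}=0$. For all $t\ge0$,*

$$
\mathbb E\|d_{t+1}-z_t\|_G^2\le9\tau\Delta_t+96\,\theta\sigma^2,\tag{C.2}
$$

$$
\mathbb E\|d_{t+1}\|_H^2\le17\tau\Delta_t+128\,\theta\sigma^2,\tag{C.3}
$$

$$
\alpha\,\mathbb E\|d_t\|^2\le\Delta_t,\qquad \lambda\gamma_t^2\,\mathbb E\|s_{t-1}\|^2\le\chi^2(11\tau\Delta_t+8\sigma^2).\tag{C.4}
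$$

*Proof.* It suffices to prove the bounds conditionally on $S_0,\dots,S_{t-1}$. Then $d=d_t$, $z=z_t$ and $u=\gamma_ts_{t-1}$ are fixed. Expectations in this proof are over $S=S_t$. Write $d^+=d_{t+1}$, $D=D_t$ and $\Delta=\mathbb ED$, and set

$$
F_S=\|z\|^2_{H_S}+\tau\|d-z\|^2,\qquad F=\mathbb EF_S=\tau\,d^\top HG^{-1}d .
$$

*Step 1: a lower bound on the dissipation.* For every block,

$$
D\ge\min_v\Big(\|v-d\|^2+\tfrac1\lambda\|v\|^2_{H_S}\Big)=d^\top H_S(H_S+\lambda I)^{-1}d .
$$

Thus $\Delta\ge d^\top\overline Pd$, which proves the first bound in (C.4). By (A.2) it also gives

$$
F\le\frac{\tau\Delta}{1-3\theta}\le1.02\,\tau\Delta.\tag{C.5}
$$

*Step 2: good blocks.* Outside $\mathcal B$, using $\tau\ge\lambda$,

$$
\begin{aligned}
\|d^+-z\|_G^2&\le2\|d^+-z\|^2_{H_S}+2\tau\|(d^+-d)+(d-z)\|^2\\
&\le4\big(\|d^+\|^2_{H_S}+\tau\|d^+-d\|^2\big)+4F_S\le4\tau D+4F_S .
\end{aligned}
$$

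Good blocks therefore contribute at most $4\tau\Delta+4F$ to $\mathbb E\|d^+-z\|_G^2$.

*Step 3: the size of the feedback.* Let $h_S=(H_S+\lambda I)^{-1}g_S(x_t)$ be the step that ReBlocK would take from $x_t$. Rearranging (C.1) gives

$$
d^+-d=Z_Su+c\,h_S,\qquad Z_S=\lambda(H_S+\lambda I)^{-1},\tag{C.6}
$$

where $c=1$ for $t=0$ and $c=1+\lambda\gamma_t\le2$ for $t\ge1$. Since $\|H_S\|\le R^2$, we have $\chi^{-1}I\preceq Z_S\preceq I$.

The vector $h_S$ minimizes $\frac1k\|b_S-A_S(x_t+h)\|^2+\lambda\|h\|^2$. Comparing with $h=z-d$ gives

$$
\lambda\|h_S\|^2\le Q_S:=\tfrac1k\|(r-Az)_S\|^2+\lambda\|d-z\|^2 .
$$

Because $r\perp Az$, we have $\mathbb EQ_S\le\sigma^2+F$. Lemma A.2 likewise gives $\mathbb E[Q_S\mathbf 1_{\mathcal B}]\le\theta\chi^{-3}(\sigma^2+F)$.

By (C.6), $\|u\|\le\chi(\|d^+-d\|+2\|h_S\|)$ for every block. Squaring and averaging,

$$
\lambda\|u\|^2\le\chi^2\big(2\lambda\Delta+8\sigma^2+8F\big).\tag{C.7}
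$$

Together with (C.5), this proves the second bound in (C.4).

*Step 4: bad blocks.* If $\mathcal B$ is nonempty, then $\tau<\|H\|\le R^2$, so $\|G\|\le2\chi\lambda$. Using (C.6) and $\lambda\|d-z\|^2\le F$,

$$
\|d^+-z\|_G^2\le4\chi\big(\lambda\|d^+-d\|^2+F\big)\le4\chi\big(2\lambda\|u\|^2+8Q_S+F\big).
$$

Lemma A.2 and (C.7) now give

$$
\mathbb E\big[\|d^+-z\|_G^2\mathbf 1_{\mathcal B}\big]\le\theta\big(16\lambda\Delta+96\sigma^2+100F\big).
$$

Add this to the bound from Step 2, and use (C.5) and $\theta\le1/197$. The coefficient of $\tau\Delta$ is at most $8.08+118/197<9$, which proves (C.2). Finally,

$$
\|d^+\|_H^2\le\tfrac43\|d^+-z\|_G^2+4\|z\|_H^2
$$

and $\|z\|_H^2\le F$, so (C.3) follows from (C.2) and (C.5). ∎

*Proof of Theorem 4.1.* We bound $\mathbb E\|\overline x_T-x^*\|_H^2$. Multiplying by $m$ then gives the stated results.

Since $\eta_t=\xi_{S_t}(b-Ax_t)$ and $\|b-Ax_t\|^2/m=\sigma^2+\|d_t\|_H^2$, Lemma A.1 gives

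$$
\mathbb E\|\eta_t\|^2_{H^{-1}}\le\frac{\nu_0}{k}\big(\sigma^2+\mathbb E\|d_t\|_H^2\big).\tag{C.8}
$$

By (C.3) and $128\theta<1$,

$$
\Gamma_t=\mathbb E\|d_{t+1}\|_H^2+\mathbb E\|\eta_{t+1}\|_{H^{-1}}^2\le(1+\nu_0/k)(17\tau\Delta_t+2\sigma^2).
$$

Therefore

$$
\gamma_*\Gamma_t\le\frac{\Delta_t}{2}+\frac{\sigma^2}{20\lambda}.\tag{C.9}
$$

Whenever $\gamma_t\le\gamma_*$, Lemma C.1 thus yields

$$
\Phi_{t+1}\le\Phi_t-\frac{\Delta_t}{2}+\frac{21\sigma^2}{20\lambda}.\tag{C.10}
$$

**Part (a).** We use (2.1) and the orthogonality of martingale differences, then (C.9), and then the sum of (C.10) with $\Phi_0=\|d_0\|^2$:

$$
\begin{aligned}
\gamma T^2\,\mathbb E\|\overline x_T-x^*\|_H^2
&\le2\gamma\sum_{t<T}\Gamma_t+2\Phi_T\\
&\le\sum_{t<T}\Delta_t+2\Phi_T+\frac{T\sigma^2}{10\lambda}
\le2\|d_0\|^2+\frac{11\,T\sigma^2}{5\lambda}.
\end{aligned}
$$

**Part (b).** Suppose that a round of length $M\ge L$ starts with mean-square $H$-norm error $E$. By part (a) and $\mu\|d\|^2\le\|d\|_H^2$, it ends with error at most

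$$
\frac{L^2}{4M^2}E+\frac{3\sigma^2}{\gamma\lambda M}.
$$

By induction, the error after the burn-in is at most $4^{-T_b/L}\|d_0\|_H^2+4\sigma^2/(\gamma\lambda L)$. One more application with $M=T-T_b$ proves the claim.

**Part (c).** Since $\gamma_t\to0$, inequality (C.10) holds for all large $t$. Below, $C_1,C_2,C_3$ are constants independent of $t$.

We first show that $s_T$ is negligible in (2.1). We have $\|g_{S_t}(x_t)\|^2=O(1+\|d_t\|^2)$, so the two bounds in (C.4) imply $\gamma_t\Phi_t\le C_1(1+\Delta_t)$. Substituting into (C.10) gives, for large $t$,

$$
\Phi_{t+1}\le\Big(1-\frac{\gamma_t}{2C_1}\Big)\Phi_t+C_2 .
$$

Choose $t_0$ so that this holds and $\gamma_t\le2C_1$ for all $t\ge t_0$. Let $C_3=\max\{2C_1C_2,\gamma_{t_0}\Phi_{t_0}\}$. Since the gains decrease, induction gives $\Phi_t\le C_3/\gamma_t$ for $t\ge t_0$. Hence

$$
\mathbb E\|s_T\|^2_{H^{-1}}\le C_3/\gamma_T^2=O(T^{2/3}).
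$$

Let $\overline\Delta=\limsup_T\frac1T\sum_{t<T}\Delta_t$, which is finite by (C.10). Apply Minkowski's inequality to (2.1), and then (C.8) and (C.3). This gives

$$
\limsup_{T\to\infty}kT\,\mathbb E\|\overline x_T-x^*\|_H^2\le\nu_0\big((1+128\theta)\sigma^2+17\tau\overline\Delta\big).\tag{C.11}
$$

By (C.9) the averages of $\Gamma_t$ are bounded, so the averages of $\gamma_t\Gamma_t$ tend to zero. Summing Lemma C.1 therefore gives

$$
\overline\Delta\le\limsup_{T\to\infty}\frac1T\sum_{t<T}\Xi_t\le\frac{\sigma^2}{\lambda}.\tag{C.12}
$$

The right side of (C.11) is then at most $19(\tau/\lambda)\nu_0\sigma^2$.

Now let $\tau=\lambda$. The vector $z_t$ is independent of $S_t$, so $\mathbb E[\xi_{S_t}(r)^\top z_t]=0$. Young's inequality, Lemma A.1 and (C.2) give

$$
\lambda\Xi_t\le18\,\mathbb E\|\xi_{S_t}(r)\|_{G^{-1}}^2+\tfrac1{18}\mathbb E\|d_{t+1}-z_t\|_G^2\le\frac{\lambda\Delta_t}{2}+24\,\theta\sigma^2 .
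$$

The first inequality in (C.12) now yields $\lambda\overline\Delta\le48\theta\sigma^2$. The right side of (C.11) is then at most $(1+944\theta)\nu_0\sigma^2$. ∎

## Appendix D. Proofs of the Lower Bound and the Corollaries

*Proof of Proposition 4.2.* Let $A$ contain $p$ copies of each of the $n$ coordinate rows, and let its other rows be zero. Then $H=I/\nu$ and $\nu_0=\nu$. On the copies of the $j$th coordinate row set $b_i=u_j+w_i$, where all $u_j$ and $w_i$ are independent standard normal variables. Set $b_i=0$ elsewhere. Then $x_j^*$ is the mean of the $j$th group, which gives the stated values of $\mathbb E\|r\|^2$ and $\mathbb E\|Ax^*\|^2$.

Let $N_j\le N$ be the number of distinct entries observed in group $j$, so that $\mathbb EN_j\le N/\nu$. Given the observations, $u_j$ has variance $1/(1+N_j)$ and is independent of the unobserved $w_i$. The conditional variance of $x_j^*$ is therefore at least $(1-N/p)^2/(1+N_j)$. By Jensen's inequality,

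$$
\mathbb E\|A(\widehat x-x^*)\|^2=p\sum_j\mathbb E(\widehat x_j-x_j^*)^2\ge np\Big(1-\frac Np\Big)^2\frac{\nu}{N+\nu}.
$$

Since $np\ge\mathbb E\|r\|^2$, the claim follows. ∎

*Proof of Corollary 4.3.* With $h_j=\sigma_j^2(A)/m$, the hypothesis on $U$ gives

$$
\nu(\lambda)\le c\sum_j\frac{h_j}{h_j+\lambda}\le2c\ell,\qquad \nu_0\le cn .
$$

So $\lambda$ is admissible, and $1/(\gamma_*\lambda)\le80cn/k$ because $c\ge1$ and $k\le n$. Take $L=\lceil\sqrt{8/(\gamma_*\mu)}\,\rceil$. Since $\ell\lambda/\mu=\kappa_\ell^2(A)$,

$$
kL\le k+\sqrt{640\,cnk\lambda/\mu}=O\big(c\,\kappa_\ell(A)\sqrt{n\log(3n\chi)}\big).
$$

The term $k$ is absorbed because $k\le n$ and $\kappa_\ell^2(A)\ge n-\ell\ge n/2$. Now apply Theorem 4.1(b) with $T_b=L\lceil\log_4(1/\delta)\rceil$ and $T-T_b=\max\{L,\lceil320cn/(k\varepsilon)\rceil\}$. ∎

*Proof of Corollary 4.4.* The grid contains a gain in $(\gamma_*/2,\gamma_*]$, and Theorem 4.1(b) applies to it. Let $\mathcal U$ be the span of the outputs. Let $x_{\mathcal U}$ minimize the full loss over $\mathcal U$, and put $X=\|x_{\mathcal U}-x^*\|_H^2$. Then

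$$
\mathbb EX\le4^{-T_b/L}\|d_0\|_H^2+\frac{8\sigma^2}{\gamma_*\lambda(T-T_b)}.
$$

Condition on $\mathcal U$ and use an $H$-orthonormal basis of it. In these coordinates the rows have second moment $I$ and squared norms at most $\nu_0$. Let $\mathcal E$ be the event that the empirical second moment of the new rows is at least $I/2$. Its probability has the stated bound by (A.1).

On $\mathcal E$, the distance $\|\widehat x-x_{\mathcal U}\|_H$ is at most twice the norm of the sample mean of $a_i(b_i-a_i^\top x_{\mathcal U})$, taken in these coordinates. That mean is centered and has second moment at most $\nu_0(\sigma^2+X)/(kT)$. By Pythagoras' theorem,

$$
\mathbb E\big[\|\widehat x-x^*\|_H^2\mathbf 1_{\mathcal E}\big]\le\mathbb EX+\frac{4\nu_0}{kT}(\sigma^2+\mathbb EX).
$$

The claim follows from $4\nu_0/(kT)\le1/(10\gamma_*\lambda T)\le1/10$. ∎

## References

[1] G. Goldshlager, J. Hu and L. Lin, *Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing*, arXiv:2502.00882.

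[2] J. Chung, M. Chung, J. T. Slagel and L. Tenorio, *Sampled limited memory methods for massive linear inverse problems*, Inverse Problems 36 (2020).

[3] E. N. Epperly, G. Goldshlager and R. J. Webber, *Randomized Kaczmarz with tail averaging*, arXiv:2411.19877.

[4] G. Goldshlager, J. Hu and L. Lin, *A sketch-and-project analysis of subsampled natural gradient algorithms*, ICML 2026, arXiv:2508.21022.

[5] M. Dereziński, D. Needell, E. Rebrova and J. Yang, *Randomized Kaczmarz methods with beyond-Krylov convergence*, arXiv:2501.11673.

[6] J. Xie, H.-D. Qi and D. Han, *Efficient variance reduction for randomized Kaczmarz methods via residual-tracking control variates*, arXiv:2610.39537.

[7] J. Wang and T. Zhang, *Improved optimization of finite sums with minibatch stochastic variance reduced proximal iterations*, arXiv:1706.07001.

[8] P. Toulis, D. Tran and E. M. Airoldi, *Towards stability and optimality in stochastic gradient descent*, arXiv:1505.02417.

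[9] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, *Accelerating stochastic gradient descent for least squares regression*, arXiv:1704.08227.

[10] A. Varre and N. Flammarion, *Accelerated SGD for non-strongly-convex least squares*, arXiv:2203.01744.

[11] N. Flammarion and F. Bach, *From averaging to acceleration, there is only a step-size*, COLT 2015.

[12] *Preconditioning and momentum are all you need for high-dimensional linear regression*, arXiv:2612.08755.

[13] Y. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program. 120 (2009).

[14] B. T. Polyak and A. B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim. 30 (1992).

[15] D. Hsu, S. M. Kakade and T. Zhang, *Random design analysis of ridge regression*, arXiv:1106.2363.

[16] J. A. Tropp, *Improved analysis of the subsampled randomized Hadamard transform*, Adv. Adapt. Data Anal. 3 (2011).

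[17] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

[18] C. R. Rao, *Least squares theory using an estimated dispersion matrix and its application to measurement of signals*, Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol. 1 (1967).
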